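\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\ \rule{1.5ex}{1.5ex}\medskip}

\title{Window functions with arbitrary profile for NFFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous $\exp$-type, $\sinh$-type, and $\cosh$-type window functions of the nonequispaced fast Fourier transform (NFFT) are built from a semicircle. For a fixed oversampling factor $\sigma$ and truncation parameter $m\to\infty$, their known error bounds decay exponentially with the exponent $2\pi\sqrt{1-1/\sigma}$. We replace the semicircle by an arbitrary continuous, even, decreasing profile that does not depend on $m$. Up to absolute constant factors, the best exponent is then $\big(5+\log\frac{\sigma}{\sigma-1}\big)^{-2}$ for all $\sigma>1$. Epitrochoids attain this order, and so improve the semicircle exponent by an unbounded factor as $\sigma\to1$. The matching lower error bound, valid for infinitely many $m$, is proved by means of polynomial hulls. For every $\sigma>1$ we also give an elementary profile whose exponent is strictly larger than $2\pi\sqrt{1-1/\sigma}$.
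\medskip

AMS \emph{Subject Classifications}: 65T50, 42A10, 32E20.
\end{abstract}

\section{Introduction}

The \emph{nonequispaced fast Fourier transform} (NFFT), see \cite{DR,St}, evaluates a trigonometric polynomial at scattered nodes by one oversampled FFT and a short convolution with a window function. Its cost is determined by an oversampling factor $\sigma>1$ and a truncation parameter $m$. Potts and Tasche \cite{PT} analyzed four continuous window functions. After scaling, these arise by applying one of the functions $I_0-1$, $\exp-1$, $\sinh$, $\cosh-1$ to $m$ times the semicircle $b\sqrt{1-t^2}$, where $b=2\pi-\pi/\sigma$. For $\sigma\ge\frac54$, they bound all four error constants by a power of $m$ times $\e^{-\gamma_0m}$, where
$$
\gamma_0:=2\pi\sqrt{1-1/\sigma}\,.
$$
Fourmont \cite{Fo} had obtained this exponent for the Kaiser--Bessel window function. Barnett \cite{Ba} came arbitrarily close to it with the $\exp$-type window function of \cite{BMK} and conjectured that it is best possible. B-splines have the exponent $2\log(2\sigma-1)$, see \cite{St,PT2}, which is larger only for $\sigma>10$. For smaller $\sigma$ we know of no published improvement of $\gamma_0$. Window functions of a given width have been optimized numerically in \cite{Ye,Ac}, and the semicircle was deformed numerically in \cite{Ar}. For sampling kernels with flat passband, which involve no deconvolution step, Chen and Zhang \cite{CZ} recently improved the classical exponent of that problem.

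Here we ask how much can be gained by replacing the semicircle by another \emph{profile} $g$, which may depend on $\sigma$ but not on $m$. Let $\Gamma(\sigma)$ be the supremum over all profiles of the error exponent as $m\to\infty$, for any one of the types $\exp$, $\sinh$, $\cosh$. We show that there is an absolute constant $C$ such that for all $\sigma>1$,
\begin{equation}\label{eq:main}
\Gamma(\sigma)>\gamma_0\qquad\text{and}\qquad
\frac{1}{\e\,\ell(\sigma)^2}\le\Gamma(\sigma)\le\frac{C}{\ell(\sigma)^2}\,,\qquad
\ell(\sigma):=5+\log\frac{\sigma}{\sigma-1}\,.
\end{equation}
Thus $\gamma_0$ is not optimal for any $\sigma$, even within this narrow class. For $\sigma\to1$ the square root law is replaced by an inverse squared logarithm. On the other hand, $\Gamma(\sigma)$ stays bounded as $\sigma\to\infty$.

The paper is organized as follows. Section \ref{sec:2} contains the definitions and a saddle point criterion. In Section \ref{sec:3} we add a rational correction to the semicircle and obtain the first inequality of \eqref{eq:main}. Section \ref{sec:4} treats epitrochoids, which give the second one. In Section \ref{sec:5} we prove the third one, more generally for sums of a fixed number of $m$th powers. The idea is that fast decay of the Fourier transform near one frequency forces the graph of $\e^g$ to lie on a large complex curve. Fast decay near a second frequency leaves this curve too little area.

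\section{Window functions with a profile}\label{sec:2}

Let $\sigma>1$ be given. It is rational, since we require $N\in2\mathbb N$ and $N_1:=\sigma N\in2\mathbb N$. Let $m\ge2$ be an integer with $2m<N_1$. We put
$$
I_N:=\{-N/2,\ldots,N/2-1\}\,,\qquad \omega_0:=\pi/\sigma\,,\qquad \delta:=1-1/\sigma\,.
$$
A bounded measurable function $\psi_m:[-1,1]\to\R$, extended by zero, defines the window function $\varphi_m(x):=\psi_m(N_1x/m)$. Its Fourier transform is
$$
\hat\varphi_m(v)=\frac m{N_1}\,F_m\Big(\frac{2\pi v}{N_1}\Big)\,,\qquad
F_m(\omega):=\int_{-1}^1\psi_m(t)\,\e^{-\ii m\omega t}\dd t\,.
$$
We use the \emph{error constant} of \cite{PT},
$$
e_\sigma(\varphi_m):=\sup_N\,\max_{k\in I_N}\Big\|\sum_{r\in\mathbb Z\setminus\{0\}}\frac{\hat\varphi_m(k+rN_1)}{\hat\varphi_m(k)}\,\e^{2\pi\ii rN_1\cdot}\Big\|_\infty\,,
$$
which is read as $\infty$ if a denominator vanishes. The uniform error of the NFFT for a polynomial with coefficients $c_k$, $k\in I_N$, is at most $e_\sigma(\varphi_m)\sum_k|c_k|$, see \cite[Theorem 2.1]{PT}. The \emph{error exponent} of the sequence $\psi=(\psi_m)$ is
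$$
\gamma_\sigma(\psi):=\liminf_{m\to\infty}\Big(-\frac1m\log e_\sigma(\varphi_m)\Big)\,.
$$
Fourier coefficients are bounded by the uniform norm, and the points $2\pi k/N_1$ are dense in $[-\omega_0,\omega_0]$. Hence a finite error constant satisfies
\begin{equation}\label{eq:alias}
|F_m(\omega+2\pi r)|\le e_\sigma(\varphi_m)\,|F_m(\omega)|\,,\qquad|\omega|\le\omega_0\,,\ r\in\mathbb Z\setminus\{0\}\,.
\end{equation}

A \emph{profile} is a continuous, even function $g$ on $[-1,1]$ which is strictly decreasing on $[0,1]$ with $g(1)=0$. The \emph{window functions with profile} $g$ are given by
\begin{equation}\label{eq:window}
\psi_m(t):=K\big(m\,g(t)\big)\,,\qquad K(y)\in\{\e^y-1,\ 2\sinh y,\ 2\cosh y-2\}\,.
\end{equation}
We fix one of the three functions $K$ and define $\Gamma(\sigma)$ as the supremum of $\gamma_\sigma(\psi)$ over all profiles. Constant factors do not affect the error constant. If $F_m>0$ on $[0,\omega_0]$, then $\varphi_m/\varphi_m(0)$ belongs to the set $\Phi_{m,N_1}$ of continuous window functions of \cite{PT}.

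The profiles that we construct have the parametric form
\begin{equation}\label{eq:param}
t=-\ii\,T(\ii\theta)\,,\qquad g(t)=G(\ii\theta)\,,\qquad|\theta|\le\pi/2\,.
\end{equation}
Here $G$ is even, $T$ is odd, both are holomorphic near the strip $|\im z|\le\pi/2$ and real on $\R$, and $T'>0$ on $\R$. Further, $t(\pm\pi/2)=\pm1$, the derivative $t'(\theta)$ is positive for $|\theta|<\pi/2$, and it has simple zeros at $\pm\pi/2$. With the \emph{phase} $P_\omega:=G-\omega T$, we have
\begin{equation}\label{eq:E}
E_m(\omega):=\int_{-1}^1\e^{m(g(t)-\ii\omega t)}\dd t=-\ii\int_{-\ii\pi/2}^{\ii\pi/2}\e^{mP_\omega(z)}\,T'(z)\dd z\,.
\end{equation}
On $\R$, both $E_m$ and $F_m$ are real and even. For $x\ge0$, let $\mathcal R(x)$ be the polygonal path with the vertices $-\ii\frac\pi2$, $x-\ii\frac\pi2$, $x+\ii\frac\pi2$, $\ii\frac\pi2$. The next lemma adapts the saddle point and contour arguments that Barnett \cite{Ba} used for the semicircle.

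\begin{lemma}\label{lem:crit}
Let $g$ be a profile of the form \eqref{eq:param}, and let $\gamma>0$. For $\omega\in[0,\omega_0]$, let $x_\omega\ge0$ be a critical point of $P_\omega$ such that $x_\omega$ is bounded in $\omega$ and $\Lambda(\omega):=P_\omega(x_\omega)\ge\gamma$. Assume that there are $c_0,C_0>0$ such that for all $\omega\in[0,\omega_0]$,
\begin{align}
\re P_\omega(z)&\le\Lambda(\omega)-c_0\,(\im z)^2\,,&&z\in\mathcal R(x_\omega)\,,\label{eq:A}\\
|E_m(\omega+2\pi r)|&\le C_0\,m\,\e^{m(\Lambda(\omega)-\gamma)}\,,&&r\in\mathbb Z\setminus\{0\}\,,\ m\ge2\,.\label{eq:B}
\end{align}
Then $F_m>0$ on $[0,\omega_0]$ for large $m$, and $e_\sigma(\varphi_m)=\mathcal O(m^{5/2}\e^{-\gamma m})$.
\end{lemma}

\emph{Proof.} We integrate \eqref{eq:E} along $\mathcal R(x_\omega)$. By \eqref{eq:A}, the horizontal sides are negligible and $P''_\omega(x_\omega)\ge2c_0$. On the vertical side we substitute $z=x_\omega+\ii u/\sqrt m$. Taylor's formula and the majorant $\e^{-c_0u^2}$ give, uniformly in $\omega\in[0,\omega_0]$,
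$$
E_m(\omega)=\big(1+o(1)\big)\,T'(x_\omega)\,\sqrt{\frac{2\pi}{mP''_\omega(x_\omega)}}\;\e^{m\Lambda(\omega)}\,.
$$
Since $|K(y)-\e^y|\le2$ for $y\ge0$, we have $|F_m-E_m|\le4$ on $\R$. Thus $F_m(\omega)\ge c_1m^{-1/2}\e^{m\Lambda(\omega)}$ for large $m$, with some $c_1>0$.

Next we estimate $F_m(\nu)$ for $\nu\ge m$. Near $\pm1$, the profile is a holomorphic function of $\sqrt{1\mp t}$. So for some $h>0$ it extends continuously to the rectangle $|\re t|\le1$, $-h\le\im t\le0$, and holomorphically to its interior, with $|g(\pm1-\ii u)|\le M\sqrt u$. We move the path of integration to the three lower sides of this rectangle and use
$$
|K(y)|\le2|y|\,\e^{|y|}\,,\qquad Mm\sqrt u\le\frac{m\nu u}2+\frac{M^2}2\,.
$$
Each vertical side contributes $\mathcal O\big(m\int_0^\infty\sqrt u\,\e^{-m\nu u/2}\dd u\big)$, and the bottom contributes at most $\e^{\mathcal O(m)-m\nu h}$. Hence $F_m(\nu)=\mathcal O(\nu^{-3/2})$ uniformly for $\nu\ge m$ and large $m$.

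At most $m$ integers $r$ satisfy $|\omega+2\pi r|<m$. Therefore \eqref{eq:B} yields
$$
\sum_{r\ne0}|F_m(\omega+2\pi r)|=\mathcal O\big(m^2\,\e^{m(\Lambda(\omega)-\gamma)}\big)\,,
$$
and we divide by $F_m(\omega)$.\eop

\section{Corrected semicircle window functions}\label{sec:3}

Let $b:=2\pi-\omega_0$, so that $\gamma_0=\sqrt{b^2-\omega_0^2}$. For $c\ge1$ and $\eps>0$, we consider
\begin{equation}\label{eq:corr}
g(t):=b\,\Big(s+\eps\,H\big(\tfrac sc\big)\Big)\,,\qquad s=\sqrt{1-t^2}\,,\qquad H(u):=\frac{u^2}{(1+u)^3}\,.
\end{equation}
The function $H$ increases on $[0,2]$ and decreases on $[2,\infty)$, with $H(2)=\frac4{27}$. In particular, $g$ is a profile.

\begin{lemma}\label{lem:H}
The function $H$ has the following properties.
\begin{itemize}
\item[\rm(i)] If $\re u\ge0$, then $|H'(u)|\le1$, $|uH'(u)|\le1$, and $|1+u|^2\,|H''(u)|\le4$.
\item[\rm(ii)] If $-\frac12\le\re u\le0$, then $\re H(u)\le3/(1+|u|^2)$.
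\item[\rm(iii)] If $y\in\R$, then $|H(\ii y)|\le1$. If $y^2\le\frac13$, then $\re H(\ii y)\le0$.
\end{itemize}
\end{lemma}

\emph{Proof.} We have $H'(u)=u(2-u)(1+u)^{-4}$ and $H''(u)=2\big((u-1)^2-2u\big)(1+u)^{-5}$. For $\re u\ge0$, each of $1$, $|u|$, $|u-1|$, $\frac12|2-u|$, and $\sqrt{2|u|}$ is at most $|1+u|$. This gives (i).

For (ii), put $k:=1/(1+\re u)\in[1,2]$ and $\xi:=\cos^2\arg(1+u)\in(0,1]$. From $H=v-2v^2+v^3$ with $v=1/(1+u)$, we obtain
$$
\re H(u)=k\,\xi\,q(\xi)\,,\qquad q(\xi):=1+2k-(4k+3k^2)\,\xi+4k^2\xi^2\,.
$$
Moreover, $1+|u|^2=\big(1+2k(k-1)\xi\big)/(k^2\xi)$. Hence
$$
(1+|u|^2)\re H(u)=\frac{1+2k+\xi D(\xi)}k\,,\qquad D(\xi):=2k(k-1)\,q(\xi)-4k-3k^2+4k^2\xi\,.
$$
The function $D$ is convex with $D(0)=k(4k+3)(k-2)\le0$ and $D(1)=k\big(2(k-1)^3+k-4\big)\le0$. This proves (ii).

The first claim of (iii) is obvious. For $u=\ii y$ we have $k=1$, $\xi=1/(1+y^2)$, and $q(\xi)=(1-\xi)(3-4\xi)$, which gives the second one.\eop

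We choose $c$, $\eps$, and an auxiliary number $\eta\in(0,\omega_0]$ such that
\begin{gather}
\kappa:=6c^2\eps\le\tfrac12\,,\qquad7b\eps\le\gamma_0\,,\qquad b\,(1+\eps)\sqrt{1+3/c^2}\le2\pi+\omega_0-\eta\,,\label{eq:c1}\\
\sqrt{b^2-(\omega_0-\eta)^2}-\gamma_0\ge\tfrac4{27}\,b\eps+\max\{b\eps,\,\kappa\eta\}\,.\label{eq:c2}
\end{gather}
This is possible for each $\sigma>1$. Indeed, take $\eta=\omega_0$, then $c$ with $b\sqrt{1+3/c^2}<2\pi$, and then a sufficiently small $\eps$.

The profile \eqref{eq:corr} has the form \eqref{eq:param} with $T(z)=\sinh z$. From now on we write $z=x+\ii y$ and $s=\cosh z$. The phase $P_\omega(z)=bs+b\eps H(s/c)-\omega\sinh z$ is holomorphic for $|y|<\pi$, and
\begin{equation}\label{eq:ReP}
\re P_\omega(z)=(b-\omega\tanh x)\re s+b\eps\re H(s/c)\,.
\end{equation}

\begin{lemma}\label{lem:stop}
Under the conditions \eqref{eq:c1}, we have uniformly in $\nu$ and $m$,
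\begin{align}
E_m(\nu)&=\mathcal O\big(m\,\e^{m\min\{b\eps,\,\kappa(\nu-b)\}}\big)\,,&&\nu\ge b\,,\label{eq:s1}\\
E_m(\nu)&=\mathcal O(1)\,,&&\nu\ge2\pi+\omega_0-\eta\,.\label{eq:s2}
\end{align}
\end{lemma}

\emph{Proof.} We have $P_\nu=P_b-(\nu-b)\sinh z$ with $P_b=b\big(\e^{-z}+\eps H(s/c)\big)$. Note that $P_b=\mathcal O(1/m)$ if $x=\log m$ and $\re s\ge-\frac12$.

First we integrate along $\mathcal R(\log m)$. On the horizontal sides, $\re P_\nu\le b\eps$ by Lemma \ref{lem:H}(iii). On the vertical side, $\re P_\nu\le\re P_b=\mathcal O(1/m)$. Since $\int|T'|\,|\mathrm dz|=\mathcal O(m)$, we get the bound with $b\eps$ in \eqref{eq:s1}.

The second path is also symmetric about $\R$. Its upper half consists of the segment of the imaginary axis on which $s\in[-\kappa,0]$, the curve $\cosh x\cos y=-\kappa$ with $0\le x\le\log m$, and the vertical segment from its end to the point $\log m$. On the first piece, $H(s/c)\le8s^2\le4|s|$ and $\eps\le\frac1{12}$, so that $\re P_b\le0$. On the second piece,
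$$
\re\e^{-z}=-\frac{\kappa\,\e^{-x}}{\cosh x}\le-\frac\kappa{2\cosh^2x}\le-\frac\kappa{2(1+|s|^2)}\,,\qquad
\eps\re H(s/c)\le\frac{3c^2\eps}{1+|s|^2}
$$
by Lemma \ref{lem:H}(ii), so that again $\re P_b\le0$. On the third piece, $P_b=\mathcal O(1/m)$. On the whole path, $\re\sinh z=\tanh x\,\re s\ge-\kappa$ and $\int|T'|\,|\mathrm dz|=\mathcal O(m)$. This completes the proof of \eqref{eq:s1}.

Finally we use $\mathcal R(x_1)$ with $\sinh x_1=c/\sqrt3$. On this path, $\re s\ge0$ and $|\im s|\le c/\sqrt3$. Lemma \ref{lem:H}(i) and (iii) give $\re H(s/c)\le\re s$, and \eqref{eq:ReP} implies
$$
\re P_\nu(z)\le\big(b(1+\eps)-\nu\tanh x\big)\re s\,.
$$
The right-hand side vanishes on the horizontal sides. On the vertical side it is nonpositive by \eqref{eq:c1}, because $\coth x_1=\sqrt{1+3/c^2}$. This proves \eqref{eq:s2}.\eop

\begin{theorem}\label{thm:corr}
Let $\sigma>1$, and let $c\ge1$, $\eps>0$, and $\eta\in(0,\omega_0]$ fulfill \eqref{eq:c1}--\eqref{eq:c2}.

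Then the normalized window functions \eqref{eq:window} with the profile \eqref{eq:corr} belong to $\Phi_{m,N_1}$ for large $m$, and $e_\sigma(\varphi_m)=\mathcal O(m^{5/2}\e^{-\gamma m})$ as $m\to\infty$, where
$$
\gamma:=\min_{s\ge1}\Big(bs-\omega_0\sqrt{s^2-1}+b\eps\,H\big(\tfrac sc\big)\Big)>2\pi\sqrt{1-1/\sigma}\,.
$$
\end{theorem}

\emph{Proof.} For $\omega\in[0,\omega_0]$, let $x_\omega$ minimize $P_\omega$ on $[0,\infty)$. These points are bounded, as $P_\omega(x)\ge(b-\omega_0)\cosh x$. They are critical points, as $P'_\omega(0)=-\omega$. The minimum $\Lambda(\omega)$ is a concave, nonincreasing function of $\omega$ with $\Lambda(\omega_0)=\gamma$ and
\begin{equation}\label{eq:Lam}
\sqrt{b^2-\omega^2}<\Lambda(\omega)\le\sqrt{b^2-\omega^2}+\tfrac4{27}\,b\eps\,.
\end{equation}
In particular, $\gamma>\gamma_0$. We check the assumptions of Lemma \ref{lem:crit}.

With $u=s/c$, the second derivative of $H(u)$ with respect to $z$ equals $(u^2-c^{-2})H''(u)+uH'(u)$. For $|y|\le\pi/2$, its modulus is at most $5$ by Lemma \ref{lem:H}(i). Hence
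$$
\re P_\omega(x_\omega+\ii y)-\Lambda(\omega)\le-\gamma_0(1-\cos y)+\tfrac52\,b\eps y^2\le-\big(\tfrac4{\pi^2}-\tfrac5{14}\big)\gamma_0\,y^2\,.
$$
On the horizontal sides, $\re P_\omega\le b\eps\le\gamma_0/7$. This proves \eqref{eq:A}.

By \eqref{eq:c2} and \eqref{eq:Lam}, we have $\Lambda(\omega_0-\eta)-\gamma\ge\max\{b\eps,\kappa\eta\}$. If $\omega\le\omega_0-\eta$, then $\Lambda(\omega)-\gamma\ge b\eps$. Since $|\omega+2\pi r|\ge b$, the estimate \eqref{eq:B} follows from \eqref{eq:s1}. If $\omega\ge\omega_0-\eta$, then concavity gives
$$
\Lambda(\omega)-\gamma\ge\kappa\,(\omega_0-\omega)=\kappa\,(|\omega-2\pi|-b)\,.
$$
Now \eqref{eq:B} follows from \eqref{eq:s1} for $r=-1$, and from \eqref{eq:s2} for all other $r\ne0$.\eop

\begin{example}\normalfont
For $\sigma=\frac54$, the conditions \eqref{eq:c1}--\eqref{eq:c2} hold with $c=1$, $\eps=\frac1{12}$, and $\eta=\frac\pi5$. The profile is
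$$
g(t)=\frac{6\pi}5\,s+\frac\pi{10}\,\frac{s^2}{(1+s)^3}\,,\qquad s=\sqrt{1-t^2}\,.
$$
Since $H\ge\frac18$ on $[1,4]$ and $(b-\omega_0)s\ge\frac{8\pi}5$ for $s\ge4$, we obtain $\gamma\ge\gamma_0+\frac\pi{80}>2.849$, whereas $\gamma_0<2.810$.
\end{example}

\section{Epitrochoid window functions}\label{sec:4}

For the $\sinh$-type window function and $\omega>0$, the number $\frac\omega mF_m(\omega)$ is the area integral of $\e^{mW}$ over the domain $\{x-\ii\omega t:\,|t|<1,\ |x|<g(t)\}$. For the semicircle and $\omega=b$, this domain is a disk, and the integral is small by the mean value property. Univalent polynomial images of the disk have a similar property, since they are quadrature domains \cite{AS}. This suggests the following choice.

Let $n\ge5$ be odd, $a:=n^{-2}\e^{-n}$, and $p:=1+a\sin\frac{n\pi}2$. The \emph{epitrochoid profile} $g_n$ is defined by
\begin{equation}\label{eq:epi}
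t=\frac{\sin\theta+a\sin n\theta}p\,,\qquad g_n(t):=\pi\,\frac{\cos\theta+a\cos n\theta}p\,,\qquad|\theta|\le\frac\pi2\,.
\end{equation}
It depends on neither $m$ nor $\sigma$. Since $an^2<1$, $|\sin n\theta|\le n|\sin\theta|$, and $|\cos n\theta|\le n|\cos\theta|$, it is a profile of the form \eqref{eq:param} with $T(z)=(\sinh z+a\sinh nz)/p$. With $h_\omega(z):=\pi\cosh z-\omega\sinh z$, we have $p\,P_\omega(z)=h_\omega(z)+a\,h_\omega(nz)$ and
\begin{equation}\label{eq:ReQ}
p\re P_\omega(x+\ii y)=h_\omega(x)\cos y+a\,h_\omega(nx)\cos ny\,.
\end{equation}
This expression vanishes for $y=\pm\pi/2$.

\begin{lemma}\label{lem:far}
For the profile \eqref{eq:epi}, we have $E_m(\nu)=\mathcal O(1)$ uniformly in $\nu\ge\frac{3\pi}2$ and $m$.
\end{lemma}

\emph{Proof.} The function $q(y):=\cos ny/\cos y$ is smooth with $|q|\le n$. For $\omega=\nu$, the right-hand side of \eqref{eq:ReQ} equals $Q(x,y)\cos y$ with $Q(x,y):=h_\nu(x)+a\,q(y)\,h_\nu(nx)$. For $0\le x\le1$, both $|h_\nu(nx)|$ and $|h'_\nu(nx)|$ are at most $\nu\cosh n$, and $an^2\cosh n<0.51$. Hence
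\begin{align*}
Q(0,y)&\ge\pi\,(1-an)>0\,,\\
Q(1,y)&\le\nu\,\big(\tfrac23\cosh1-\sinh1+0.11\big)<0\,,\\
\partial_xQ(x,y)&\le-\sqrt{\nu^2-\pi^2}+0.51\,\nu\le-0.2\,\nu\,.
\end{align*}
Thus $Q=0$ on a smooth graph $x=\xi(y)\in(0,1)$. Its slope is bounded independently of $\nu$, because $\partial_yQ=\mathcal O(\nu)$. We integrate \eqref{eq:E} along this graph and two horizontal segments. On this path $\re P_\nu=0$.\eop

\begin{theorem}\label{thm:epi}
Let $\sigma>1$, and let $n\ge5$ be odd.

Then the normalized window functions \eqref{eq:window} with the profile \eqref{eq:epi} belong to $\Phi_{m,N_1}$ for large $m$, and
$$
e_\sigma(\varphi_m)=\mathcal O\Big(\exp\Big(-\frac m{n^2}\,\big(1-\tfrac1\sigma\big)^{1/(n+1)}\Big)\Big)\,,\qquad m\to\infty\,.
$$
If $n$ is the largest odd integer with $n\le\ell(\sigma)$, then $\gamma_\sigma(\psi)\ge\e^{-1}\ell(\sigma)^{-2}$.
\end{theorem}

\emph{Proof.} We apply Lemma \ref{lem:crit} with $\gamma:=1.05\,n^{-2}\,\delta^{1/(n+1)}$. Let $\omega\in[0,\omega_0]$ and $d:=\pi-\omega\ge\pi\delta$. On $\R$ we have $h''_\omega=h_\omega\ge\sqrt{\pi^2-\omega_0^2}$. So $P_\omega$ is strictly convex and attains its minimum at a point $x=x_\omega\ge0$, and \eqref{eq:A} follows from \eqref{eq:ReQ}. Put
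$$
A_1:=\pi\e^{-x}\,,\qquad A_n:=a\pi\e^{-nx}\,,\qquad B_1:=d\sinh x\,,\qquad B_n:=ad\sinh nx\,.
$$
Then $p\Lambda(\omega)=A_1+A_n+B_1+B_n$. The equation $P'_\omega(x)=0$ can be written in the two forms
\begin{align}
A_1+nA_n&=d\,(\cosh x+an\cosh nx)\,,\label{eq:sad1}\\
\pi\,(\sinh x+an\sinh nx)&=\omega\,(\cosh x+an\cosh nx)\,.\label{eq:sad2}
\end{align}
From \eqref{eq:sad1} we get $\frac12\,dan\,\e^{nx}\le\pi(1+an)\,\e^{-x}$, hence $\e^{(n+1)x}\le n\,\e^{n+1}/\delta$. Thus $x_\omega$ is bounded. Since $n^{1/(n+1)}\le5^{1/6}$, it also follows that $A_1\ge0.88\,\delta^{1/(n+1)}$. With $p<1.001$, we obtain
\begin{equation}\label{eq:gam}
\gamma\le\frac{1.2\,A_1}{p\,n^2}\le\Lambda(\omega)\,.
\end{equation}

By Lemma \ref{lem:far}, the estimate \eqref{eq:B} holds whenever $|\omega+2\pi r|\ge\frac{3\pi}2$. It remains to treat $\omega>\frac\pi2$ and $r=-1$, where $|\omega+2\pi r|=\pi+d$. We integrate $E_m(\pi+d)$ along $\mathcal R(x)$. On the horizontal sides, $\re P_{\pi+d}=0$. On the vertical side, \eqref{eq:ReQ} shows that $p\big(\Lambda(\omega)-\re P_{\pi+d}(x+\ii y)\big)$ equals
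\begin{equation}\label{eq:four}
A_1(1-\cos y)+A_n(1-\cos ny)+B_1(1+\cos y)+B_n(1+\cos ny)\,.
\end{equation}
All four terms are nonnegative. For $\frac\pi{2n}\le|y|\le\frac\pi2$, the first one is at least $1.2\,A_1/n^2$. For $|y|\le\frac\pi{2n}$, the last two add up to at least
$$
B_1+B_n\ge\frac{B_1+nB_n}n=\frac\omega{\pi n}\,(A_1+nA_n)\ge\frac{A_1}{2n}\ge\frac{1.2\,A_1}{n^2}\,,
$$
where we have used \eqref{eq:sad1} and \eqref{eq:sad2}. By \eqref{eq:gam}, the sum \eqref{eq:four} is therefore at least $p\gamma$. This proves \eqref{eq:B}.

The factor $1.05$ in $\gamma$ absorbs the power $m^{5/2}$. For the last assertion, note that $n+1\ge\log(1/\delta)$.\eop

\begin{remark}\normalfont
The single profile $g_5$ has an exponent of at least $\frac1{25}\,\delta^{1/6}$ for all $\sigma>1$, to be compared with $\gamma_0=2\pi\,\delta^{1/2}$. The constants have not been optimized, and this bound exceeds $\gamma_0$ only for $\delta<(50\pi)^{-3}$. The purpose of Theorem \ref{thm:epi} is to exhibit the correct order.
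\end{remark}

\section{Window functions of power type}\label{sec:5}

We say that $\psi$ is of \emph{power type with $J$ terms}, if
\begin{equation}\label{eq:power}
\psi_m(t)=\sum_{j=1}^J\alpha_j(t)\,f_j(t)^m\,,\qquad t\in[-1,1]\,.
\end{equation}
Here the $\alpha_j$ are real, bounded, and measurable, the $f_j\ge0$ are continuous and of bounded variation, and none of them depends on $m$. The window functions \eqref{eq:window} are of power type with $J\le3$. So are truncated Gaussians $\e^{-cmt^2}$ and algebraic window functions $(1-t^2)^{cm}$.

We define a real measure $\mu$ on $\R^2\subset\C^2$, with coordinates $(\lambda,t)$, by
$$
\int\chi\dd\mu:=\sum_{j=1}^J\int_{\{f_j>0\}}\chi\big(f_j(t),t\big)\,\alpha_j(t)\dd t\,.
$$
Then $F_m(\omega)=\int(\lambda\e^{-\ii\omega t})^m\dd\mu$. We may assume that $\mu\ne0$, since otherwise all error constants are infinite. The support $S$ of $\mu$ lies in the union of $J$ rectifiable graphs. It has no isolated points, because $\mu$ has no atoms. After dividing all $f_j$ by the same constant, we have $\max_S\lambda=1$. Thus $S$ contains a point $(1,t_0)$, and
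\begin{equation}\label{eq:type}
|F_m(z)|\le\|\mu\|\,\e^{m|\im z|}\,,\qquad z\in\C\,.
\end{equation}

By a \emph{complex curve} in an open subset of $\C^2$ we mean a relatively closed analytic subset of pure dimension one, possibly empty. For $A\subset\C^2$, let $A^*$ be its image under complex conjugation of both coordinates. We need three classical results.
\begin{itemize}
\item[(H1)] (Stolzenberg \cite{Sto}, Alexander \cite{Al1}; see \cite[Theorem 3.1.1]{Stout}.) Let $X$ be compact and polynomially convex, and let $S$ be a compact subset of a continuum of finite length. If $Y$ is the polynomial hull of $X\cup S$, then $Y\setminus(X\cup S)$ is a complex curve in $\C^2\setminus(X\cup S)$.
\item[(H2)] (A special case of a theorem of O'Farrell, Preskenis, and Walsh \cite{OPW}.) Let $Y$ be compact and polynomially convex, and let $Y_0\subset Y$ be closed with $Y\setminus Y_0\subset\R^2$. Then each continuous function on $Y$ which vanishes on $Y_0$ is a uniform limit of polynomials.
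\item[(H3)] (Alexander \cite{Al2}; see also Shiffman \cite{Sh}.) Let $U=U^*$ be open, and let $A=A^*$ be a complex curve in $U\setminus\R^2$. Then the closure of $A$ in $U$ is a complex curve in $U$.
\end{itemize}
The principle that moment conditions on a real curve produce a complex curve goes back to Wermer \cite{We}. For a holomorphic $1$-form $\beta$, we write $|\beta|^2$ for the area form $\frac\ii2\,\beta\wedge\bar\beta$.

\begin{lemma}\label{lem:curve}
Let $\omega>0$ and $0<L<L'$. Assume that $F_m=\mathcal O(\e^{-L'm})$ uniformly on a real neighborhood of $\omega$. Put
$$
w:=\lambda\,\e^{-\ii\omega t}\,,\qquad U:=\big\{(\lambda,t)\in\C^2:\ \log|\lambda|>\omega\,|\im t|-L\big\}\,.
$$
Then there is a complex curve $V$ in some open subset of $\C^2$ such that
\begin{itemize}
\item[\rm(a)] $\e^{-L}<|w|\le1$ on $V$,
\item[\rm(b)] $Z:=(V\cup V^*\cup S)\cap U$ is a complex curve in $U$,
\item[\rm(c)] $\int_V|\mathrm dw/w|^2\le2J\omega L$.
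\end{itemize}
\end{lemma}

\emph{Proof.} Fix $L''\in(L,L')$. We apply the two-constants theorem in the disk $|z-\omega|<1$, slit along a short real interval around $\omega$. Together with \eqref{eq:type}, it gives a radius $\rho>0$ such that $F_m(z)=\mathcal O(\e^{-L''m})$ for $|z-\omega|\le\rho$. By Cauchy's inequality,
$$
m^k\,\Big|\int t^kw^m\dd\mu\Big|=|F_m^{(k)}(\omega)|\le C\,k!\,\rho^{-k}\,\e^{-L''m}\,.
$$
We use this for $k<m$, and the trivial bound $\|\mu\|$ of the integral for $k\ge m$. With $R:=\max\{1/\rho,\e^{L''}\}$, we obtain
$$
\Big|\int t^kw^m\dd\mu\Big|\le C\,R^k\,\e^{-L''m}\,,\qquad k,m\ge0\,.
$$
The compact set $X:=\{|w|\le\e^{-L},\ |t|\le2R\}$ is polynomially convex, as it is defined by entire functions. A polynomial $P(\lambda,t)$ is an entire function of $(w,t)$. Estimating its Taylor coefficients on the bidisk $X$, we arrive at
\begin{equation}\label{eq:carrier}
\Big|\int P\dd\mu\Big|\le C'\,\max_X|P|\,.
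\end{equation}

Let $Y$ be the polynomial hull of $X\cup S$, and put $V:=Y\setminus(X\cup S)$. By (H1), $V$ is a complex curve in $\C^2\setminus(X\cup S)$. On $Y$ we have $|w|\le1$ and $|t|\le2R$, which implies (a).

Let $Y_0$ be the union of $X$ and the closure of $V$. By (H2) and \eqref{eq:carrier}, the measure $\mu$ annihilates every continuous function on $Y$ that vanishes on $Y_0$. Hence $S\subset Y_0$. Since $U\cap X=\emptyset$, the closure of $V\cap U$ in $U$ is $(V\cup S)\cap U$. Moreover, $V\setminus\R^2$ is dense in $V$. So $Z$ is the closure in $U$ of the complex curve $(V\cup V^*)\cap(U\setminus\R^2)$, and (b) follows from (H3).

For $\theta\in[0,2\pi)$, let $S_\theta$ and $V_\theta$ consist of the points of $S$ and $V$, respectively, at which $w$ lies on the ray $(0,\infty)\,\e^{\ii\theta}$. Let $n(\theta)$ be the number of $t\in[-1,1]$ with $\omega t\equiv-\theta\pmod{2\pi}$. Then
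$$
\#S_\theta\le J\,n(\theta)\,,\qquad\int_0^{2\pi}n(\theta)\dd\theta=2\omega\,.
$$
The function $w$ takes only countably many values at the singular points of $V$ and $Z$ and at its critical points on these curves. Consider a ray that avoids these values. Then each component of $V_\theta$ is an open arc, parametrized by $|w|$.

The cluster set at the upper end of such an arc is a nonempty connected subset of $Y\setminus X$. It contains no point of $V$, since the arc would continue through such a point. Hence it is a single point of $S_\theta$. This point lies in $Z$, and $w$ is injective on $Z$ near it. Therefore different arcs have different upper ends. It follows that $w$ takes each value of the ray at most $J\,n(\theta)$ times on $V$. Integration over $\theta$ and over $\log|w|\in(-L,0]$ gives (c).\eop

The next lemma is the main step. It shows that $F_m$ cannot be very small near two different positive frequencies.

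\begin{lemma}\label{lem:two}
Let $0<\omega_1<\omega_2$ and $0<L<L'$. If $F_m=\mathcal O(\e^{-L'm})$ uniformly on real neighborhoods of $\omega_1$ and $\omega_2$, then
$$
L\le\frac{96\,J}{\pi^3}\,\frac{\omega_2^2}{(\sqrt{\omega_2}-\sqrt{\omega_1})^2}\,.
$$
\end{lemma}

\emph{Proof.} Let $U_j$, $V_j$, $Z_j$ be the sets of Lemma \ref{lem:curve} for $\omega_j$. Then $Z_1\cap Z_2$ is an analytic subset of $U_2\subset U_1$ which contains $S\cap U_2$. Let $Z_0$ be the union of its one-dimensional components. Since $(1,t_0)$ is not isolated in $S$, it belongs to $Z_0$. Let $\Omega$ be the projection of $Z_0$ to the $t$-plane. We estimate its area $|\Omega|$ from both sides.

\emph{Upper estimate.} Up to a set of area zero, $Z_0$ is covered by the four sets $Z_0\cap W_1\cap W_2$ with $W_j\in\{V_j,V_j^*\}$. Put $w_j:=\lambda\e^{-\ii\omega_jt}$ in the case of $V_j$, and $w_j:=\lambda\e^{\ii\omega_jt}$ in the case of $V_j^*$. Then
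$$
\frac{\mathrm dw_1}{w_1}-\frac{\mathrm dw_2}{w_2}=\ii\,(\pm\omega_1\pm\omega_2)\dd t\,.
$$
By Lemma \ref{lem:curve}(c) and Minkowski's inequality, we have on each of the four sets
$$
(\omega_2-\omega_1)\Big(\int|\mathrm dt|^2\Big)^{1/2}\le\sqrt{2J\omega_1L}+\sqrt{2J\omega_2L}\,.
$$
Consequently,
\begin{equation}\label{eq:area}
|\Omega|\le\frac{8JL}{(\sqrt{\omega_2}-\sqrt{\omega_1})^2}\,.
\end{equation}

\emph{Lower estimate.} By Lemma \ref{lem:curve}(a), we have $\log|\lambda|\le\omega_2|\im t|$ on $Z_0$. The slices $t=\mathrm{const}$ of $U_2$ are connected and unbounded, so $t$ is not constant on any component of $Z_0$. For $t\in\C$, let $u(t)$ be the largest of the numbers
$$
\omega_2\,|\im t|-L\qquad\text{and}\qquad\log|\lambda|\ \text{ with }(\lambda,t)\in Z_0\,.
$$
Since $Z_0$ is closed in $U_2$ and its fibers are locally bounded, this maximum exists and $u$ is upper semicontinuous.

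We claim that $u$ is subharmonic. Where the first number is the largest, the sub-mean value inequality holds because $|\im t|$ is subharmonic. Otherwise $u(t_1)=\log|\lambda_1|$ with $(\lambda_1,t_1)\in Z_0$. A local branch of $Z_0$ at this point has a parametrization $(\lambda(\zeta),\,t_1+\zeta^k)$. Then $u(t_1+\zeta^k)\ge\log|\lambda(\zeta)|$, and the claim follows by averaging over small circles.

We have $u(t_0)\ge0$ and $u\le\omega_2|\im t|-L+L\,\mathbf 1_\Omega$. Taking the mean over the disk with the real center $t_0$ and the radius $\rho:=\pi L/(2\omega_2)$, we find
$$
0\le\frac{4\omega_2\rho}{3\pi}-L+\frac{L\,|\Omega|}{\pi\rho^2}=-\frac L3+\frac{L\,|\Omega|}{\pi\rho^2}\,.
$$
Thus $|\Omega|\ge\pi^3L^2/(12\,\omega_2^2)$. Comparison with \eqref{eq:area} yields the assertion.\eop

For $\sigma$ close to $1$, the modulus of $F_m$ has to drop sharply across the frequency $\pi$. The following lemma shows that this is only possible if $F_m$ is very small near $\pi$.

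\begin{lemma}\label{lem:notch}
Let $h$ be entire with $|h(z)|\le1$ for $|z|\le2$. Let $0<d\le\frac14$ and $\tau>0$, and assume that $|h(s)|\le\e^{-\tau}|h(-s)|$ for $d\le s\le1$. Then, with an absolute constant $C$,
$$
\tau\,\Big(\log\frac1d\Big)^2\le C\,\log\frac1{|h(z_0)|}\,,\qquad|z_0|\le2d\,.
$$
\end{lemma}

\emph{Proof.} We may assume that $h(z_0)\ne0$. Consider the linear functional
$$
\mathcal T(v):=\int_d^1\big(v(s)-v(-s)\big)\,\log\frac1s\;\frac{\mathrm ds}s\,.
$$
For $v:=-\log|h|$, the assumption gives $\mathcal T(v)\ge\frac\tau2(\log d)^2$. Dividing $h$ by Blaschke factors, we can write
$$
v=v_0+\sum_\zeta\mathcal G_\zeta\,,\qquad\mathcal G_\zeta(z):=\log\frac{|4-\bar\zeta z|}{2\,|z-\zeta|}\,.
$$
Here $\zeta$ runs through the zeros of $h$ in $|z|<\frac32$ with multiplicity, and $v_0\ge0$ is harmonic in this disk. It suffices to bound $\mathcal T$ of each summand by an absolute multiple of its value at $z_0$.

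By Harnack's inequality, $|v_0(s)-v_0(-s)|\le C\,s\,v_0(z_0)$ for $0\le s\le1$. This settles $v_0$. With $\rho:=|\zeta|$, we have
$$
\mathcal G_\zeta(s)-\mathcal G_\zeta(-s)\le Cs+\log\Big|\frac{s+\rho}{s-\rho}\Big|\,,\qquad
\int_0^\infty\log\Big|\frac{u+1}{u-1}\Big|\,\big(1+|\log u|\big)\,\frac{\mathrm du}u<\infty\,.
$$
For $\rho\le d$ we use $\log\frac1s\le\log\frac1d$, and for $\rho>d$ we use $\log\frac1s\le|\log\rho|+|\log\frac s\rho|$. Thus
$$
\mathcal T(\mathcal G_\zeta)\le C\,\big(1+|\log\rho'|\big)\,,\qquad\rho':=\max\{\rho,d\}\le\tfrac32\,.
$$
On the other hand, $\mathcal G_\zeta(z_0)\ge\log\frac1{2\rho'}$, since $|z_0-\zeta|\le3\rho'$ and $|4-\bar\zeta z_0|\ge3$. Moreover, $\mathcal G_\zeta(z_0)$ has a positive absolute lower bound for $|z_0|\le\frac12$ and $|\zeta|\le\frac32$. Hence $\mathcal T(\mathcal G_\zeta)\le C\,\mathcal G_\zeta(z_0)$.\eop

\begin{theorem}\label{thm:lower}
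There is an absolute constant $C$ with the following property. Let $\sigma>1$, and let $\psi$ be of power type \eqref{eq:power} with $J$ terms.

Then $\gamma_\sigma(\psi)\le CJ\,\ell(\sigma)^{-2}$, and for infinitely many $m$,
$$
e_\sigma(\varphi_m)\ge\exp\Big(-\frac{CJ\,m}{\big(5+\log\frac\sigma{\sigma-1}\big)^2}\Big)\,.
$$
\end{theorem}

\emph{Proof.} The second assertion follows from the first one by doubling $C$. We may assume that $\gamma_\sigma(\psi)>0$. Let $0<\gamma<\gamma_\sigma(\psi)$, so that $e_\sigma(\varphi_m)\le\e^{-\gamma m}$ for large $m$. We claim that for each compact interval $I\subset(0,\omega_0]$ of positive length,
\begin{equation}\label{eq:depth}
\e^{-\gamma m}\,\max_I|F_m|\ge\e^{-500Jm}\qquad\text{for infinitely many }m\,.
\end{equation}
Otherwise \eqref{eq:alias} would give $F_m=\mathcal O(\e^{-500Jm})$ on $I+2\pi$ and on $I+8\pi$. The midpoints of these intervals satisfy $\omega_1<3\pi$, $\omega_2<9\pi$, and $\omega_2-\omega_1=6\pi$. Lemma \ref{lem:two} with $L=495J$ would then give the contradiction
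$$
495\le\frac{96}{\pi^3}\cdot\frac{81\pi\,(3+\sqrt3)^2}{36}<491\,.
$$

From \eqref{eq:type} and \eqref{eq:depth} we get $\gamma\le500J$. Put $d:=\pi\delta=\pi-\omega_0$. If $d>\frac14$, then $\ell(\sigma)<8$, and the assertion follows.

Let $d\le\frac14$, so that $\ell(\sigma)\le6\log\frac1d$. We apply Lemma \ref{lem:notch} to
$$
h(z):=\|\mu\|^{-1}\,\e^{-2m}\,F_m(\pi+z)\,.
$$
Since $\psi_m$ is real, \eqref{eq:alias} with $r=-1$ shows that for $d\le s\le1$ and large $m$,
$$
|F_m(\pi+s)|=|F_m(-\pi-s)|\le\e^{-\gamma m}\,|F_m(\pi-s)|\,.
$$
By \eqref{eq:depth} with $I=[\pi-2d,\pi-d]$, there are infinitely many $m$ such that $|F_m(\pi+z_0)|\ge\e^{-500Jm}$ for some $|z_0|\le2d$. For these $m$,
$$
\gamma m\,\Big(\log\frac1d\Big)^2\le C\,\big((500J+2)\,m+\log\|\mu\|\big)\,.
$$
We divide by $m$ and let $m\to\infty$.\eop

Theorems \ref{thm:corr}, \ref{thm:epi}, and \ref{thm:lower} with $J\le3$ together prove \eqref{eq:main}.

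\begin{remark}\normalfont
Theorem \ref{thm:lower} fails for unrestricted window functions, because the B-spline exponent $2\log(2\sigma-1)$ is unbounded. In particular, for all sufficiently large $\sigma$, B-splines have a larger error exponent than every window function \eqref{eq:window}, whatever its profile.
\end{remark}

\section*{Conclusion}

We have determined, up to absolute constant factors, how far the error exponent of the $\exp$-type, $\sinh$-type, and $\cosh$-type window functions of \cite{PT} can be raised by changing their profile. The best exponent has the order $\ell(\sigma)^{-2}$. For each $\sigma\ge\frac54$, the semicircle exponent $\gamma_0$ can be strictly improved, but only by a uniformly bounded factor. For $\sigma\to1$, it can be improved by an unbounded factor.

These results concern $m\to\infty$. The constants in the $\mathcal O$-terms depend on $\sigma$ and on the profile, and we claim no gain for the small values of $m$ used in practice. The constant $C$ in \eqref{eq:main} is large, and the exact value of $\Gamma(\sigma)$ remains open. Window functions $I_0(mg)-1$ of Kaiser--Bessel type with a general profile are not covered by Theorem \ref{thm:lower}.

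\end{document}
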